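# Crossed Integral Control on Lie Groups: Gain Lower Bounds and Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the crossed PI controller of Zhang, Sarlette and Ling extends beyond Lie groups with unitary adjoint representation. This controller counters a right-invariant velocity bias $b$ with a left-invariant integrator. Without unitarity, arbitrarily small biases destabilize it for suitable error functions. On a connected group of exponential volume growth, with a fixed inner product, we prove that the integral gain must grow linearly with the worst-case bias, whatever the error function and proportional gain. Conversely, on every semidirect product of a compact connected group with a simply connected solvable normal subgroup, we construct one error function that gives almost global convergence. It does so whenever the integral gain exceeds the real parts of the eigenvalues of $ad_b$ and the proportional gain exceeds an explicit bound. Among connected matrix groups, one inner product and one integral gain can therefore serve for all biases exactly when the group has polynomial growth. We apply the results to rigid motions and to similarities in three dimensions.

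## I. INTRODUCTION

Proportional control on a Lie group follows the gradient of an error function [2]. Integral action can be added by transporting past commands to the Lie algebra and summing them there [1], [3]. This works most simply when the bias is constant in the frame of the integrator. For a vehicle in a current, however, the integrator is naturally kept in body frame while the bias is constant in inertial frame. Zhang, Sarlette and Ling [1] propose a *crossed* PI controller for this situation. It corrects the integrator for the change of frame, using the commanded velocity in place of the unknown true one. They prove convergence when the adjoint representation is unitary [1, Prop. 4], and point out that this excludes their underwater vehicle example on $SE(3)$.

The closest later result that we know of is [4], which allows state-dependent biases. For first-order systems it gives convergence inside a compact region where the error function has positive definite Hessian. Bias observers are also available on noncompact groups [5], [6]. They have different error dynamics and do not cover the crossed controller.

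The present paper examines what can replace unitarity. If every error function is to be allowed, nothing can (Proposition 1). If the error function may be designed, the limit is set by the eigenvalues of $ad_b$, where $b$ is the bias. An eigenvalue with positive real part forces a lower bound on the integral gain, which no error function or proportional gain can circumvent (Proposition 2). Our main construction goes in the other direction. On groups $K\ltimes S$, with $K$ compact connected and $S$ simply connected solvable, one error function gives almost global convergence whenever the eigenvalues lie in an explicit sector with vertex at the integral gain (Proposition 3). Together, these results characterize polynomial volume growth among connected matrix groups (Corollary 4). They also give the exact threshold for the integral gain on simply connected solvable groups with real spectrum, and on the similarity group.

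The lower bound uses a Chetaev function, in the spirit of the instability circle criterion [7]. The convergence proof borrows the use of passivity and of integrable interconnection terms from the theory of cascades [8]. The loop is not itself a cascade, because the gradient couples the variables in both directions. The error function is built to make that coupling harmless.

## II. PRELIMINARIES AND NOTATION

### A. Crossed PI control

Let $G$ be a connected Lie group with identity $\mathbf 1$, and let its Lie algebra $\mathfrak g$ carry an inner product $\cdot$ with norm $|\cdot|$. We write $\dot g g^{-1}$ for the right-invariant velocity. The right-invariant gradient $\nabla\phi\in\mathfrak g$ is defined by $\frac{d}{dt}\phi(g)=\nabla\phi\cdot\dot g g^{-1}$, and the same notation is used on subgroups. The adjoint representation is unitary if and only if every $ad_b=[b,\cdot\,]$ is skew-symmetric.

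**Definition 1:** An *error function* is a smooth proper function $\phi:G\to[0,\infty)$ whose only local minimum is $\phi(\mathbf 1)=0$, with positive definite Hessian there.

For gains $k_p,k_i>0$ and a constant bias $b\in\mathfrak g$, the crossed PI loop of [1] is

$$\dot g g^{-1}=Ad_g(\bar\xi^l+k_i\xi_i^l)+b,\qquad \dot\xi^l_i=\bar\xi^l-[\bar\xi^l,\xi^l_i],\qquad \bar\xi^l=-k_p\,Ad_{g^{-1}}\nabla\phi .\tag{1}$$

Let $w=k_iAd_g\xi^l_i+b$ be the uncompensated part of the bias. Since $\frac{d}{dt}(Ad_g\xi)=Ad_g\dot\xi+[\dot gg^{-1},Ad_g\xi]$, we get $\dot w=-k_pk_i\nabla\phi+[w,w-b]$. Thus (1) is equivalent to

$$\dot g g^{-1}=-k_p\nabla\phi+w,\qquad \dot w=-k_pk_i\nabla\phi+[b,w].\tag{2}$$

The Lyapunov function of [1], $V=k_pk_i\phi+\frac12|w|^2$, satisfies

$$\dot V=-k_p^2k_i|\nabla\phi|^2+w\cdot[b,w].\tag{3}$$

The last term vanishes in the unitary case. In general $\dot V\le2\|ad_b\|V$, so solutions exist for all $t\ge0$.

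**Definition 2:** The loop *rejects* $b$ if the target $(g,w)=(\mathbf 1,0)$ is asymptotically stable and attracts all initial states outside a set of measure zero.

At a critical point of $\phi$ with Hessian $H$, and with $w=0$, the linearization of (2) is

$$\dot x=-k_pHx+w,\qquad \dot w=-k_pk_iHx+Aw,\tag{4}$$

where $A=ad_b$. The argument of [1] has the following linear form.

**Lemma 1:** If $A$ is skew-symmetric and $H$ is symmetric and invertible, then (4) has no eigenvalue on the imaginary axis. It is exponentially stable if and only if $H$ is positive definite.

*Proof.* The form $V_2=\frac12k_pk_i\,x\cdot Hx+\frac12|w|^2$ has derivative $-k_p^2k_i|Hx|^2$. A constant or periodic solution thus has $x\equiv0$, hence $w\equiv0$. If $H$ is positive definite, all solutions are bounded, so they decay. Otherwise some solution starts with $V_2<0$ and cannot tend to zero. $\square$

### B. Results used from the literature

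**(F1)** A connected Lie group has *polynomial growth* if the Haar measure of $U^N$ is bounded by a polynomial in $N$, for a compact neighborhood $U$ of $\mathbf 1$. This holds if and only if all eigenvalues of all $ad_b$ lie on the imaginary axis. Otherwise the growth is exponential [9], [10].

**(F2)** A connected *matrix group*, that is, a connected Lie group with a faithful finite-dimensional representation, is a semidirect product $K\ltimes S$. Here $S$ is a simply connected solvable normal subgroup, and $K$ is connected with reductive Lie algebra and compact center [11, Ch. XVIII].

**(F3)** Every compact connected manifold without boundary carries a Morse function with a single local minimum [12].

**(F4)** If the linearization at an equilibrium has an eigenvalue with positive real part, then the equilibrium is unstable and attracts a set of measure zero. This follows from the center-stable manifold theorem [13, Th. III.7].

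## III. LIMITATIONS OF CROSSED PI CONTROL

In this section, $G$ is any connected Lie group. We first let the error function be arbitrary, and then let the designer choose it.

### A. Arbitrary error functions

By Lemma 1, unitarity makes the target stable for all error functions and biases. The converse holds even for small biases.

**Proposition 1:** Fix gains $k_p,k_i>0$ and an inner product for which the adjoint representation is not unitary. For every $\varepsilon>0$, there are a bias with $|b|<\varepsilon$ and an error function such that the target is unstable and attracts a set of measure zero.

*Proof.* Some $ad_{b_0}$ is not skew-symmetric. Changing the sign of $b_0$ if needed, there is a unit vector $v$ with $v\cdot[b_0,v]>0$. Consider (4) with $A=\tau\,ad_{b_0}$ and with the singular matrix $H_0=I-vv^T$.

The component of $x$ along $v$ does not appear in the right-hand side, so we may drop it. At $\tau=0$, the remaining system splits into an exponentially stable system on $v^\perp\times v^\perp$ and the equation $v\cdot\dot w=0$. Zero is thus a simple eigenvalue, with left and right eigenvector $(0,v)$. For small $\tau>0$ it moves to $\tau\,v\cdot[b_0,v]+O(\tau^2)>0$. Fix such a $\tau$ with $\tau|b_0|<\varepsilon$. An eigenvalue with positive real part persists for $H=H_0+\delta vv^T$ with small $\delta>0$.

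It remains to realize this positive definite $H$. The group $G$ is diffeomorphic to the product of a compact connected manifold and a vector space, so (F3) provides an error function. Any linear map with positive determinant is the derivative at $\mathbf 1$ of a diffeomorphism fixing $\mathbf 1$. Composing with a suitable one gives the Hessian $H$, and (F4) concludes. $\square$

### B. A lower bound on the integral gain

One might hope to dominate the last term of (3) with a steep error function or a large $k_p$. The next result shows that this can be impossible.

**Proposition 2:**

(a) Fix an inner product, and let $ad_b$ have an eigenvalue with positive real part. Then there are numbers $\sigma\ge m/2>0$ and a symmetric operator $P$, with $\|P\|\le1$ and at least one positive eigenvalue, such that

$$w\cdot P(ad_b-\sigma I)w\ \ge\ \tfrac m2|w|^2\quad\text{for all }w\in\mathfrak g.\tag{5}$$

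Take any such triple, and consider the bias $\tau b$ with $\tau m>k_i$. For every error function and every $k_p>0$, each solution starting in the nonempty open set $\{w\cdot Pw>2k_pk_i\phi(g)\}$ satisfies

$$|w(t)|\ge c\,e^{(\tau m-k_i)t}\quad\text{for some }c>0.$$

Moreover, the target is unstable and attracts a set of measure zero.

(b) If $k_i$ is an eigenvalue of $ad_b$, then $b$ is not rejected, whatever the inner product, the error function and $k_p$.

*Proof.* (a) Choose $\sigma>0$ so that $ad_b-\sigma I$ has an eigenvalue with positive real part and none on the imaginary axis. By the inertia theorem [14], there is a symmetric $P$ for which the left side of (5) is positive definite. This $P$ has as many positive eigenvalues as $ad_b-\sigma I$ has eigenvalues with positive real part. Normalizing $P$ and taking $m$ small gives the triple.

Condition (5) is preserved when $(b,\sigma,m)$ is multiplied by $\tau$, so we may take $\tau=1$. Set

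$$U=\tfrac12\,w\cdot Pw-k_pk_i\phi,\qquad f=k_p\nabla\phi .$$

We complete the square in $f$ and use $|w+Pw|^2\le2|w|^2+2\,w\cdot Pw$:

$$\begin{aligned}\dot U&=w\cdot P\,ad_bw+k_i\big(|f|^2-f\cdot(w+Pw)\big)\\&\ge w\cdot P\,ad_bw-\tfrac{k_i}4|w+Pw|^2\\&\ge\big(\sigma-\tfrac{k_i}2\big)\,w\cdot Pw+\tfrac{m-k_i}2|w|^2 .\end{aligned}$$

While $U>0$, we have $|w|^2\ge w\cdot Pw\ge2U>0$, and hence $\dot U\ge2(m-k_i)U$. This proves the growth estimate.

The same computation applies to (4), with $\frac12x\cdot Hx$ in place of $\phi$. The linearization therefore has an exponentially growing solution, and (F4) applies.

(b) Let $[b,v]=k_iv$ with $v\ne0$. The map $\nabla\phi$ is a local diffeomorphism at $\mathbf 1$, so there is a curve $g_s$ through $g_0=\mathbf 1$ with $k_p\nabla\phi(g_s)=sv$. Every $(g_s,sv)$ is an equilibrium of (2). The target is thus not asymptotically stable. $\square$

By (F1), every group of exponential growth has a bias $b$ as in (a). Rejecting all biases of norm at most $\bar b$ then requires

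$$k_i\ \ge\ \frac{m}{|b|}\,\bar b ,$$

where the constant does not depend on $\phi$ or $k_p$.

## IV. CONVERGENCE WITHOUT UNITARITY

In this section, $G=K\ltimes S$, with $K$ compact and connected and $S$ a simply connected solvable normal subgroup. This class includes $SE(n)$, the Galilean group, the similarity groups and the Heisenberg groups.

### A. Basic result

**Proposition 3:** On $G=K\ltimes S$ there are an inner product and an error function, independent of the gains and of the bias, with the following property. Suppose that every eigenvalue $\lambda$ of $ad_b$ satisfies

$$|k_i-\lambda|<\Big(\frac{2k_p}{k_i}-1\Big)(k_i-\operatorname{Re}\lambda).\tag{6}$$

Then every solution of (2) converges to an equilibrium with $\nabla\phi=0$ and $w=0$. The target is exponentially stable, the other equilibria are unstable, and $b$ is rejected. If $K$ is trivial, all solutions converge to the target.

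Zero is always an eigenvalue of $ad_b$, so (6) implies $k_p>k_i$ and then $\operatorname{Re}\lambda<k_i$. Conversely, if all eigenvalues satisfy $\operatorname{Re}\lambda<k_i$, then (6) holds for large $k_p$. We now give the construction, then a lemma, and then the proof.

**The inner product.** Let $\mathfrak k$ and $\mathfrak s$ be the Lie algebras of $K$ and $S$. Take a maximal chain of ideals of $\mathfrak g$,

$$\mathfrak s=\mathfrak s_1\supsetneq\mathfrak s_2\supsetneq\dots\supsetneq\mathfrak s_{n+1}=0 .$$

Solvability and maximality give $[\mathfrak s_j,\mathfrak s_j]\subset\mathfrak s_{j+1}$. Choose $Ad_K$-invariant complements, $\mathfrak s_j=\mathfrak v_j\oplus\mathfrak s_{j+1}$. Let $\pi_j$ be the irreducible representation of $\mathfrak g$ induced by $ad$ on the layer $\mathfrak v_j\cong\mathfrak s_j/\mathfrak s_{j+1}$. The eigenvalues of $\pi_j(b)$ are among those of $ad_b$.

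An irreducible linear Lie algebra is the direct sum of its center and a semisimple ideal [15, Ch. I, §6]. For $\pi_j(\mathfrak g)$, the semisimple part is a quotient of $\mathfrak k$, so it generates a compact group. By Schur's lemma, the center lies in a field of operators commuting with $\pi_j(\mathfrak g)$. This field is $\mathbb RI$, or $\mathbb RI+\mathbb RJ$ with $J^2=-I$. Average an inner product on $\mathfrak v_j$ over the compact group, and in the second case also over the circle $e^{\theta J}$. Then, for real numbers $\rho_j(b)$,

$$\pi_j(b)=\rho_j(b)I+\text{(skew-symmetric)}\qquad\text{for all }b\in\mathfrak g.\tag{7}$$

Compactness of $K$ forces $\rho_j=0$ on $\mathfrak k$.

Give $\mathfrak k$ an $Ad_K$-invariant inner product, and declare $\mathfrak k,\mathfrak v_1,\dots,\mathfrak v_n$ orthogonal. Then $Ad_h$ is orthogonal on $\mathfrak g$ for every $h\in K$. Finally, multiply the inner product by a constant so that $\|ad_x\|\le|x|/2$ for all $x\in\mathfrak g$.

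**The error function.** Let $S_j$ be the connected subgroup with Lie algebra $\mathfrak s_j$. Since $S$ is simply connected and solvable, $S_j$ is closed and simply connected, and $S_j/S_{j+1}$ is a vector group. Hence $(x,z)\mapsto\exp(x)z$ is a diffeomorphism from $\mathfrak v_j\times S_{j+1}$ to $S_j$. Starting from $r_{n+1}=0$ and $\Theta_{n+1}=1$, define functions of $y=\exp(x)z\in S_j$ by

$$r_j(y)=\log\big(\cosh|x|+r_{j+1}(z)\big),\qquad \Theta_j(y)=e^{r_j(y)}\,\Theta_{j+1}(z).$$

Let $T(r)=e^r-1$, with $n$-fold iterate $T^n$. By (F3), choose a Morse error function $\phi_K$ on $K$. For $h\in K$ and $y\in S$, we set

$$\phi(hy)=\phi_K(h)+\psi(y),\qquad \psi=T^n\circ r_1.\tag{8}$$

The function $\psi$ is smooth and proper. In the coordinates $y=\exp(x_1)\cdots\exp(x_n)$, each $\partial\psi/\partial x_j$ is a positive multiple of $x_j$, and $\psi=\frac12\sum|x_j|^2+O(|x|^4)$. So $\phi$ is an error function, and its critical points are those of $\phi_K$, with $y=\mathbf 1$.

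We have $T(r_j)\ge r_{j+1}$, and hence $T^j(r_1)\ge r_{j+1}$. The chain rule then gives

$$\nabla\psi=(T^n)'(r_1)\,\nabla r_1,\qquad (T^n)'(r_1)=\exp\sum_{j=0}^{n-1}T^j(r_1)\ \ge\ \Theta_1 .\tag{9}$$

**The gradient.** Fix $j$, and let subscripts $1$ and $2$ on a vector of $\mathfrak s_j$ denote its components in $\mathfrak v_j$ and $\mathfrak s_{j+1}$. For $x\in\mathfrak v_j$, put

$$D=\sum_{l\ge0}\frac{ad_x^{\,l}}{(l+1)!},\qquad R=(D-I)\big|_{\mathfrak v_j},\qquad E=e^{-ad_x}\big|_{\mathfrak s_{j+1}} .$$

Both $R$ and $E$ take values in $\mathfrak s_{j+1}$, and $Rx=0$. For bounded $x$, the operators $R$ and $E-I$ are $O(|x|)$.

The velocity $\xi=\dot yy^{-1}$ of $y=\exp(x)z$ equals $D\dot x+E^{-1}(\dot zz^{-1})$. Therefore

$$\dot x=\xi_1,\qquad \dot zz^{-1}=E(\xi_2-R\xi_1).\tag{10}$$

Writing $\nu=\nabla r_{j+1}(z)$, we obtain

$$e^{r_j}(\nabla r_j)_1=\frac{\sinh|x|}{|x|}\,x-R^TE^T\nu,\qquad e^{r_j}(\nabla r_j)_2=E^T\nu .\tag{11}$$

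Since $\|R\|,\|E\|\le e^{|x|/2}$ and $e^{r_j}\ge\cosh|x|$, we have $|\nabla r_j|\le1+4|\nu|$. By downward induction, every $\nabla r_j$ is bounded.

Formula (11) explains the construction. The deeper variables $z$ act on $x$ only through a scalar gain and through a term orthogonal to $x$, and a passivity estimate tolerates both. The logarithms keep $\nu$ bounded, which will make the effect of $x$ on $z$ integrable in time. The exponentials in (8) restore the gain that the logarithms remove.

Below, $L^1$ means $L^1[0,\infty)$, and $\simeq$ denotes equality up to an $L^1$ function of time.

**Lemma 2:** Let $b_\infty\in\mathfrak g$ satisfy (6). Let $y(t)\in S_j$ and $\eta(t)\in\mathfrak s_j$ be $C^1$ on $[0,\infty)$, with

$$\dot yy^{-1}\simeq-a\nabla r_j(y)+\eta,\qquad \dot\eta\simeq-k_i\,a\nabla r_j(y)+[\beta,\eta].\tag{12}$$

Assume that $a(t)\in\mathbb R$ and $\beta(t)\in\mathfrak g$ are continuous, with $a\ge k_p\Theta_j(y)$ and $\beta-b_\infty\in L^1$. Then $y\to\mathbf 1$ and $\eta\to0$.

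*Proof.* We use downward induction on $j$, the case $j=n+1$ being trivial. Write $y=\exp(x)z$, and set

$$\alpha=a\,e^{-r_j(y)}\ \ge\ k_p\Theta_{j+1}(z)\ \ge\ k_p,\qquad f=a\,(\nabla r_j)_1 .$$

No upper bound on $\alpha$ is assumed. From (11) and $Rx=0$, we get $x\cdot f\ge\alpha|x|^2$. The first components of (12) are

$$\dot x\simeq-f+\eta_1,\qquad \dot\eta_1\simeq-k_if+\pi_j(\beta)\eta_1 .\tag{13}$$

*Step 1: the first layer converges.* Let $u=\eta_1-k_ix$ and $B=k_iI-\pi_j(b_\infty)$. The term $f$ cancels in $\dot u$:

$$\dot x\simeq-f+k_ix+u,\qquad \dot u\simeq-B(u+k_ix)+\pi_j(\beta-b_\infty)\eta_1 .$$

By (7), $B$ is normal, with symmetric part $\mu I$ where $\mu=k_i-\rho_j(b_\infty)$. So (6) gives $\mu>0$ and $\|B\|<(2k_p/k_i-1)\mu$. Define

$$\Lambda^2=|x|^2+\frac{|u|^2}{k_i\|B\|}.$$

For some nonnegative $\ell\in L^1$,

$$\frac12\frac{d}{dt}\Lambda^2\le-(k_p-k_i)|x|^2-\frac{\mu\,|u|^2}{k_i\|B\|}+u\cdot\Big(I-\frac B{\|B\|}\Big)x+\ell\,\Lambda(1+\Lambda).\tag{14}$$

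The first three terms form a negative definite quadratic form, because

$$\Big\|I-\frac B{\|B\|}\Big\|^2\le2-\frac{2\mu}{\|B\|}<\frac{4(k_p-k_i)\mu}{k_i\|B\|}.$$

Hence $\dot\Lambda\le-\varepsilon\Lambda+\ell(1+\Lambda)$ almost everywhere, for some $\varepsilon>0$. Gronwall's inequality shows that $\Lambda$ is bounded. The same differential inequality then gives $\Lambda\to0$ and $\Lambda\in L^1$. Thus $x$ and $\eta_1$ tend to zero and belong to $L^1$.

*Step 2: the first layer travels a finite distance.* By (13), almost everywhere,

$$\tfrac{d}{dt}|x|\le-\alpha|x|+\tilde\ell\qquad\text{with }\tilde\ell\in L^1 .$$

Integrating gives $\alpha|x|\in L^1$. Since $x$ and $\nu$ are bounded, (11) gives $|f|\le C\alpha|x|$ for a constant $C$. Therefore $f\in L^1$ and $\dot x\in L^1$.

*Step 3: the remaining variables satisfy (12) on $S_{j+1}$.* The term $[\beta,\eta_1]$ is in $L^1$, because $\eta_1$ is bounded and both $\eta_1$ and $\beta-b_\infty$ are in $L^1$. The second components of (12) are therefore

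$$\xi_2\simeq-\alpha E^T\nu+\eta_2,\qquad \dot\eta_2\simeq-k_i\alpha E^T\nu+[\beta,\eta_2].$$

Define

$$\eta_+=E\eta_2,\qquad \beta_+=Ad_{\exp(-x)}(\beta-D\dot x).$$

Then $\dot\eta_+=E(\dot\eta_2-[D\dot x,\eta_2])$. Also $\alpha(EE^T-I)\nu=O(\alpha|x|)$ is in $L^1$ by Step 2. With (10), this yields

$$\dot zz^{-1}\simeq-\alpha\nabla r_{j+1}(z)+\eta_+,\qquad \dot\eta_+\simeq-k_i\alpha\nabla r_{j+1}(z)+[\beta_+,\eta_+].$$

Finally, $\beta_+-b_\infty\in L^1$, because $x$ is bounded and $x$, $\dot x$ and $\beta-b_\infty$ are in $L^1$. The induction hypothesis gives $z\to\mathbf 1$ and $\eta_+\to0$. Together with Step 1, this proves the lemma. $\square$

*Proof of Proposition 3.* Write $g=hy$, and split $w=w_K+w_S$ and $b=b_K+b_S$ along $\mathfrak k\oplus\mathfrak s$. We have $\dot gg^{-1}=\dot hh^{-1}+Ad_h(\dot yy^{-1})$. Since $Ad_h$ is orthogonal, $\nabla\phi=\nabla\phi_K+Ad_h\nabla\psi$. The compact part of (2) is therefore autonomous:

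$$\dot hh^{-1}=-k_p\nabla\phi_K+w_K,\qquad \dot w_K=-k_pk_i\nabla\phi_K+[b_K,w_K].\tag{15}$$

This is the unitary case of [1]. By (3) and LaSalle's principle, the limit set of any solution is an invariant set on which $\nabla\phi_K=0$. The critical points are finite in number, so $h$ is constant on this set and $w_K=0$. Thus $(h,w_K)$ converges to an equilibrium $(h_\infty,0)$. By Lemma 1 this equilibrium is hyperbolic, so the convergence is exponential. By Lemma 1 and (F4), $h_\infty=\mathbf 1$ for almost every initial state.

Next set $\eta=Ad_{h^{-1}}w_S$ and $\beta=Ad_{h^{-1}}(b-\dot hh^{-1})$. The rest of (2) reads

$$\dot yy^{-1}=-k_p\nabla\psi+\eta,\qquad \dot\eta=-k_pk_i\nabla\psi+[\beta,\eta]+Ad_{h^{-1}}[b_S,w_K].$$

The last term decays exponentially. So does $\beta-b_\infty$, where $b_\infty=Ad_{h_\infty^{-1}}b$. The operators $ad_{b_\infty}$ and $ad_b$ are conjugate, so $b_\infty$ satisfies (6). By (9), Lemma 2 applies with $j=1$ and $a=k_p(T^n)'(r_1)$. Hence $(g,w)\to(h_\infty,0)$.

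At such an equilibrium, the Hessian of $\phi$ is block diagonal and equals $I$ on $\mathfrak s$. The linearization (4) is then block triangular along $\mathfrak k,\mathfrak v_1,\dots,\mathfrak v_n$. Each $\mathfrak v_j$ block is exponentially stable, by the estimate (14) with $f=k_px$, $\beta=b_\infty=b$ and $\ell=0$. By Lemma 1, the $\mathfrak k$ block is exponentially stable if $h_\infty=\mathbf 1$, and has an eigenvalue with positive real part otherwise. $\square$

The proof also gives a basin estimate. Let $\phi_c$ be the lowest positive critical value of $\phi_K$. Starting from $\xi^l_i=0$, the target is reached whenever $\phi_K(h(0))+|b_K|^2/(2k_pk_i)<\phi_c$. The noncompact part of the initial configuration is unrestricted.

### B. Direct consequences

**Corollary 4:** For a connected matrix group $G$, the following are equivalent.

1. $G$ has polynomial growth.
2. There are an inner product and a gain $k_i>0$ such that each bias is rejected for some error function and some $k_p$, both allowed to depend on the bias.
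3. There are an inner product and an error function such that, for all $k_p,k_i>0$, the loop rejects every bias $b$ with
$$\varrho(ad_b)^2<4k_p(k_p-k_i),$$
where $\varrho$ denotes the spectral radius.

*Proof.* Clearly 3 implies 2. By Proposition 2(a) and (F1), 2 implies 1.

Assume 1, and write $G=K\ltimes S$ as in (F2). By (F1), the Killing form of the semisimple algebra $[\mathfrak k,\mathfrak k]$ is negative semidefinite, hence negative definite. The corresponding subgroup is compact. Since the center of $K$ is compact too, $K$ is compact and Proposition 3 applies. For $\lambda=i\omega$, condition (6) becomes $\omega^2<4k_p(k_p-k_i)$. This proves 3. $\square$

In particular, on a connected nilpotent matrix group, one error function and any gains $k_p>k_i>0$ reject all biases. When the spectrum is real, our upper and lower bounds on $k_i$ coincide.

**Corollary 5:** Let $G$ be simply connected and solvable, and let every $ad_b$ have real eigenvalues. Let $\mathcal B\subset\mathfrak g$ be star-shaped about $0$, and fix $k_i>0$. Some choice of inner product, error function and $k_p$ rejects all of $\mathcal B$ if and only if $\lambda<k_i$ for every eigenvalue $\lambda$ of every $ad_b$ with $b\in\mathcal B$.

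*Proof.* For real $\lambda<k_i$, condition (6) reduces to $k_p>k_i$, so Proposition 3 gives sufficiency. If some $b\in\mathcal B$ has an eigenvalue $\lambda\ge k_i$, then Proposition 2(b) applies to $(k_i/\lambda)b\in\mathcal B$. $\square$

## V. APPLICATION EXAMPLES

We first return to the underwater vehicle of [1], and then add a scale variable to obtain a group of exponential growth.

### A. An underwater vehicle in a current

On $SE(3)$, a configuration $(Q,p)$ with right-invariant velocity $(\omega,v)$ obeys $\dot Q=[\omega]^\wedge Q$ and $\dot p=\omega\times p+v$. We use the Euclidean inner product on $(\omega,v)$ and write $b=(\omega_B,v_B)$. This group has polynomial growth, so Corollary 4 applies. Here we can also analyze the error function of [1], with target position $p_r$:

$$\phi=\tfrac12\operatorname{tr}(I-Q)+\tfrac12|p-p_r|^2 .$$

A right translation moves the target to $\mathbf 1$ and preserves the form of (2).

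**Proposition 6:**

(a) If $p_r=0$, every bias is rejected, for all $k_p,k_i>0$.

(b) If $\omega_B=0$, $v_B$ is parallel to $p_r$ and $p_r\cdot v_B>2k_p$, then for every $k_i>0$ the target is unstable and attracts a set of measure zero.

*Proof.* With $x=p-p_r$, the gradient is $\nabla\phi=\big([\tfrac12(Q-Q^T)]^\vee+p_r\times x,\ x\big)$.

(a) The pair $(Q,w_\omega)$ follows (15) on $SO(3)$. By (3) it stays bounded. By LaSalle's principle, either it converges to $(I,0)$ or $\operatorname{tr}Q\to-1$.

We show that the second case has measure zero. The divergence of this subsystem, for the product of Haar and Lebesgue measures, is $-k_p\operatorname{tr}Q$. Let $Z_N$ be the set of states whose forward orbit stays in $\{\operatorname{tr}Q\le-\frac12,\ |w_\omega|\le N\}$. It has finite volume and is forward invariant, while the flow multiplies its volume by at least $e^{k_pt/2}$. So it has measure zero. Every solution with $\operatorname{tr}Q\to-1$ lies in some $Z_N$, $N\in\mathbb N$, at some integer time, which proves the claim.

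The translation variables obey

$$\dot p=-k_pp+w_v+\omega\times p,\qquad \dot w_v=-k_pk_ip+\omega_B\times w_v+v_B\times w_\omega .$$

Without the last term of each equation, this linear system is exponentially stable by Lemma 1. In the first case above, $\omega\to0$ and $w_\omega\to0$, so $(p,w_v)\to0$. The linearization at the target is block triangular, with both blocks exponentially stable by Lemma 1.

(b) Choose axes with $p_r=d\,e_1$ and $v_B=c\,e_1$. In the linearization, rotations about $e_3$ and translations along $e_2$ span an invariant subspace. With scalar coordinates on it and $k=k_pk_i$,

$$\begin{aligned}\dot\theta&=-k_p(\theta+d\,x)+w_\omega,&\qquad\dot w_\omega&=-k(\theta+d\,x),\\ \dot x&=d\,\dot\theta-k_px+w_v,&\dot w_v&=-kx-c\,w_\omega .\end{aligned}$$

The characteristic polynomial is

$$(s^2+k_ps+k)^2+d^2s^2(k_ps+k)-cd\,ks .$$

Its coefficient of $s$ is $k(2k_p-cd)<0$. It therefore has a root with positive real part, and (F4) applies. $\square$

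Part (a) settles the first-order case that [1] leaves uncovered. Part (b) shows that the choice of inertial origin matters, because it enters the inner product. With $k_p=0.04$ and a current $v_B=0.01\,[1,2,3]^T$, values borrowed from the simulations of [1], a target placed $2.2$ length units downstream of the origin is unstable.

### B. Pose and scale

The similarity group consists of the maps $x\mapsto e^qQx+p$ of $\mathbb R^3$. It equals $SO(3)\ltimes S$, with two layers: dilations and translations. Three times the Euclidean norm satisfies the requirements of Section IV, and (8) becomes

$$\phi=\phi_K(Q)+e^{\cosh(3q)-1}\cosh\big(3e^{-q}\|p\|\big)-1,$$

where $\|p\|$ is the Euclidean norm.

For a bias $b=(\rho_B,\omega_B,v_B)$ with dilation rate $\rho_B$, the eigenvalues of $ad_b$ are $0$, $\pm i\|\omega_B\|$, $\rho_B$ and $\rho_B\pm i\|\omega_B\|$. Consider all biases with $|\rho_B|\le\bar\rho$, $\|\omega_B\|\le\bar\omega$ and arbitrary $v_B$. By Propositions 2(b) and 3, some design with integral gain $k_i$ rejects all of them if and only if

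$$k_i>\bar\rho .$$

Below this threshold, there are diverging solutions. For $b=(\rho_B,0,0)$ with $\rho_B>k_i$, take $P=I$ on translations and $P=-I$ on rotations and dilations. For the inner product above, (5) holds with $m=\rho_B$ and $\sigma=\rho_B/2$. For every error function and every $k_p$, the integral term then grows at least like $e^{(\rho_B-k_i)t}$ from an open set of initial states.

## VI. CONCLUSIONS

Unitarity is exactly the condition under which crossed PI control is stable for every error function and bias. When the error function can be designed, polynomial growth takes its place: among connected matrix groups, it is exactly the condition under which one inner product and one integral gain can serve for all biases. On groups of exponential growth, for a fixed inner product, the integral gain must grow with the bias.

Our lower bounds concern the crossed controller (1). A controller that has access to $g$ and stores its integrator in inertial frame avoids them, as follows from [1]. The error function (8) grows like an iterated exponential, and we have not sought the mildest possible growth.

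Two questions remain open. The proportional gain in Corollary 4 depends on the spectral radius of $ad_b$. This dependence is absent on nilpotent matrix groups and on $SE(3)$, but we do not know whether it can always be removed. Also, on groups with a noncompact semisimple factor, such as $SL(3,\mathbb R)$, the lower bounds apply but we have no globally convergent design.
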